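# Understanding Progressive Sharpening in Deep Nonlinear Networks: The Minimalist Model as the Limit of Difficult Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature of the loss usually rises while a neural network trains. Yoo, Song and Yun (2025) computed this rise for a linear network of depth $D$ with one neuron per layer. Its final sharpness is about $\hat S_D=\frac{\sigma_1^2}{N}Q^{(D-1)/D}$, where $Q$ is the *dataset difficulty*. They also observed that $\hat S_D$ correlates with the sharpness of nonlinear networks. We prove that the formula becomes exact as $Q\to\infty$ for tanh networks of every fixed depth and width, trained by gradient flow from a random, unbalanced initialization. The data have one dominant direction shared by all samples, as orthonormal or Gaussian inputs with a bias do. Training collapses the network onto the minimalist model, and the whole sharpness curve converges to that model's curve. The exponent $(D-1)/D$ holds for a general class of saturating activations, including the sigmoid. A second dominant direction can make the law fail.

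## 1 Introduction

*Progressive sharpening* is the growth of the top Hessian eigenvalue during training. It carries gradient descent to the edge of stability (Cohen et al., 2021), and the standard account of that regime takes it as an assumption (Damian et al., 2023). Cohen et al. measure its degree by the largest sharpness along gradient flow, and find that it grows with depth and dataset size.

Yoo et al. (2025) explain both trends in a *minimalist model*, a deep linear network of width one. There, interpolation and a conserved layer imbalance determine the solution. In their experiments the resulting formula also tracks nonlinear networks, and they leave the reason open. Their nonlinear analysis (Appendix E) treats one hidden neuron on orthogonal inputs, assumes convergence, and ends at an implicit equation.

We give a proof for deep nonlinear networks that needs no conservation law. Our contributions are as follows.

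- In Section 3.1, we prove that gradient flow fits the data at every width and raises the sharpness from order one to order $\hat S_D$.
- In Section 3.2, we find the exact constant and the full sharpness curve for tanh networks of any width, and for sigmoid networks of width one.
- In Section 3.3, we give data with a second dominant direction on which $\hat S_D\to\infty$ while the sharpness stays bounded.

### 1.1 Related Works

**Progressive Sharpening.** Most quantitative results concern linear networks (Wang et al., 2022; Marion & Chizat, 2024; Liu et al., 2025; Yoo et al., 2025; Singh et al., 2026). Rosenfeld & Risteski (2024) proposed the mechanism that operates here: a network that amplifies weak features also becomes sensitive to strong ones. Ma & Ying (2021) linked first-layer curvature to input sensitivity. To our knowledge, no earlier result determines the degree of sharpening in deep nonlinear networks of fixed width.

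**Nonlinear Training Dynamics.** Zhao et al. (2023) and Marcotte et al. (2023) study conserved quantities, and Rawal & DeWeese (2026) describe how nonlinearity makes the imbalance drift. Global convergence is known for shallow ReLU networks on orthogonal inputs (Boursier et al., 2022) and for specially initialized deep networks (Chatterjee, 2022).

We borrow the monotone normalized margin of Lyu & Li (2020). Kumar & Haupt (2024) used related ideas for early training of homogeneous networks, and Cai et al. (2025) extended them to nearly homogeneous networks. Bounded activations are far from homogeneous, and the main new steps here are Lemmas A.2 and A.3, which overcome this. Rank-one alignment in linear networks is due to Ji & Telgarsky (2019).

## 2 Problem Setup

**Model.** Fix a depth $D\ge2$ and any hidden widths. The network is
$$z^1=W^1x,\qquad z^\ell=W^\ell h(z^{\ell-1})+b^\ell\quad(2\le\ell\le D),\qquad f(x;\theta)=z^D\in\mathbb R .$$

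**Assumption 2.1 (Saturating Activation).** The function $h$ is real analytic, $h'>0$, and $|h'|+|h''|+|h'''|\le Ce^{-|z|/C}$ for some $C$.

**Task.** We run gradient flow $\dot\theta=-\nabla L$ on $L=\frac1{2N}\sum_i(f(x_i;\theta)-y_i)^2$. The sharpness is $S=\lambda_{\max}(\nabla^2L)$. Let $X$ have rows $x_i$ and top singular value $\sigma_1$. Following Yoo et al., set
$$Q=y^\top(XX^\top)^{-1}y,\qquad \hat S_D=\frac{\sigma_1^2}{N}\,Q^{\frac{D-1}{D}} .$$
Write $\bar y$ for the mean label, $\tilde y_i=y_i-\bar y$, and $L_0=\|\tilde y\|^2/(2N)$ for the loss of the best constant predictor.

All limits are along a sequence of datasets with $Q\to\infty$. The size $N$ and the dimension $d$ may grow, while $\kappa$ below is fixed.

**Assumption 2.2 (One Dominant Direction).**

- (a) $x_i=(\alpha,\tilde x_i)$, where $1/\kappa\le\alpha\le\kappa$, $\sum_i\tilde x_i=0$ and $\|\tilde x_i\|\le\kappa$.
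- (b) The matrix $\tilde X$ with rows $\tilde x_i$ has rank $N-1$, and its nonzero singular values are within a factor $\kappa$ of each other.
- (c) $|y_i|\le\kappa$, $L_0\ge1/\kappa$, and $\max_\Pi\|\Pi\tilde y\|_\infty\le Q^{o(1)}$. Here $\Pi$ ranges over the spectral projectors of $\tilde X\tilde X^\top$ onto eigenvalues above a threshold.

We write $W^1=(b^1,U)$, so that $z^1=\alpha b^1+U\tilde x$. The case $\alpha=1$ is centered data with an ordinary first-layer bias. For large $Q$ we have $\sigma_1^2/N=\alpha^2$.

**Assumption 2.3 (Initialization).** The entries of $U(0)$ are independent $\mathcal N(0,\sigma_0^2)$, with $\sigma_0\to0$ and $N\sigma_0^2\le\kappa$. The vector $b^1(0)$ is deterministic with norm at most $\kappa$. The other parameters are independent of $U(0)$ and have a fixed joint density.

The usual scaling $\sigma_0^2\propto1/d$ qualifies when $d\to\infty$. The upper layers are neither small nor balanced.

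**Stopping.** Let $T$ be the first time at which $L\le L_{\rm stop}$, for an arbitrarily small fixed $L_{\rm stop}>0$. We also allow $L_{\rm stop}=0$ and $T=\infty$ if, uniformly over all functions $\varphi$,
$$\|\varphi(\tilde X\tilde X^\top)\|_{\infty\to\infty}\le Q^{o(1)}\sup|\varphi| .\tag{E}$$

**Example 2.4.** The following satisfy Assumption 2.2, and the first two satisfy (E).

1. Any fixed, centered, affinely independent inputs multiplied by a factor tending to zero, with nonconstant labels.
2. $N\to\infty$ orthonormal inputs, centered, with balanced labels $\pm1$. Here $Q=N$.
3. $N\to\infty$ samples of $\mathcal N(0,I_d/d)$, centered, with $N/d\to\psi<1$ and independent balanced labels $\pm1$. The assumption holds with probability tending to one, and $Q\sim N/(1-\psi)$.

**The Minimalist Curve.** Set $\varepsilon=(Q-\bar y^2/\alpha^2)^{-1/2}$ and $\hat x_i=\tilde x_i/\varepsilon$, and work in the span of these vectors. There is a unit vector $\beta^\star$ with $\beta^\star\cdot\hat x_i=\tilde y_i$ for all $i$. Define
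$$\Sigma=\frac1N\sum_i\hat x_i\hat x_i^\top,\qquad q=\Sigma\beta^\star,\qquad n(\beta)=q\cdot\beta-\tfrac12\beta^\top\Sigma\beta .$$
The linear predictor $\beta$ has loss $L_0-n(\beta)$ on $(\hat x_i,\tilde y_i)$. By (b) and (c), the eigenvalues of $\Sigma$ are bounded above and away from zero.

After a change of time, the balanced minimalist model with vanishing initialization follows
$$u_*'(s)=q-\|u_*\|^{D-1}\Sigma u_*,\qquad u_*(0)=0 .$$
Its loss is $L_*(s)=L_0-n(\|u_*\|^{D-1}u_*)$.

**Lemma 2.5.** The norm $\|u_*\|$ increases strictly from $0$ to $1$, and $L_*$ decreases strictly from $L_0$ to $0$.

We can therefore define a decreasing function $\Phi$ by $\Phi(L_*(s))=\|u_*(s)\|^{2D-2}$, with $\Phi(0)=1$ and $\Phi=0$ on $[L_0,\infty)$.

## 3 Sharpness of Nonlinear Networks

Assumptions 2.1–2.3 hold in Sections 3.1 and 3.2. All proofs are in Appendix A.

### 3.1 General Activations

**Theorem 3.1 (Universal exponent).** For every $\epsilon_0>0$ there is $C$ such that, for all large $Q$, the following hold with probability at least $1-\epsilon_0$.

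1. The loss reaches $L_{\rm stop}$. Under (E), $\theta(t)$ converges to a global minimum.
2. $S(\theta(0))\le C$, and $S(\theta(t))\le C\hat S_D$ for all $t\le T$.
3. $S(\theta(t))\ge\hat S_D/C$ for all $t\le T$ with $L(\theta(t))\le L_0/2$.

### 3.2 The Exact Law

**Definition 3.2 (Gain).** We define the gain $\gamma$ in two cases.

- (i) $h(0)=0$ and $zh''(z)<0$ for $z\ne0$, with arbitrary widths. Then $\gamma=h'(0)$.
- (ii) All hidden widths are one, and $h'/\sqrt{1+h^2}$ has exactly one critical point. Then $\gamma=\max h'/\sqrt{1+h^2}$.

**Theorem 3.3 (Sharpness along the trajectory).** In either case,
$$\sup_{t\le T}\left|\frac{S(\theta(t))}{\frac{\sigma_1^2}{N}(\gamma^2Q)^{\frac{D-1}{D}}}-\Phi\big(L(\theta(t))\big)\right|\longrightarrow0\quad\text{in probability}.$$

For tanh, $\gamma=1$. Under (E), the theorem then gives $S(\theta(\infty))/\hat S_D\to1$, whatever the widths. This agrees with the lack of a clear width effect that Yoo et al. report for the squared loss.

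For the orthonormal inputs of Example 2.4 with $\alpha=1$, the tanh curve is explicit:
$$S=N^{\frac{D-1}{D}}\Big[\big(1-\sqrt{2L}\big)_+^{\frac{2(D-1)}{D}}+o(1)\Big].$$

The sigmoid at width one falls under (ii). The maximum is attained where $h^3+2h=1$, so $\gamma\approx0.2257$. Linearizing the activation at zero would give the wrong value $1/4$.

The weights converge too. Let $R=(\varepsilon\gamma^{D-1})^{-1/D}$, let $\bar z^\ell$ be the preactivations at the mean input, and restrict $U$ to the span of the $\tilde x_i$.

**Corollary 3.4 (Collapse onto the minimalist model).** In case (i) under (E), there are unit vectors $e^1,\dots,e^D$ such that at $t=\infty$, in probability,
$$\frac UR-e^1\beta^{\star\top}\to0,\qquad \frac{W^{\ell+1}}R-e^{\ell+1}e^{\ell\top}\to0,\qquad \sum_j(e_j^\ell)^2h'(\bar z_j^\ell)\to h'(0)\quad(1\le\ell<D).$$

The network thus becomes balanced and rank one, and the neurons that carry its weight move to the steepest point of $h$.

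### 3.3 A Second Dominant Direction

**Proposition 3.5 (Failure of the law).** Let $x_i=(\xi_i,\epsilon\mathbf e_i)$, where the $\xi_i$ are fixed, the $\mathbf e_i$ are the standard basis of $\mathbb R^N$, and $0<\epsilon\le1$. Write $\theta=(\vartheta,U)$, with $U$ acting on the last $N$ coordinates. Suppose that at $(\vartheta^*,0)$ the output vector $y^*$ has an injective Jacobian in $\vartheta$, and $\partial f(x_i)/\partial z^1\ne0$ for all $i$.

Then there are $c,C>0$, independent of $\epsilon$, with the following property. If $\|y-y^*\|+\|\theta(0)-(\vartheta^*,0)\|\le c$, gradient flow converges to zero loss and $S(\theta(t))\le C$ for all $t$.

For example, take one tanh neuron, $\xi_i=(1,t_i)$ with $t_i\in\{0,\pm\frac12,\pm1\}$, and $y_i^*=\tanh t_i$. The functions $1$, $\tanh t$, $\operatorname{sech}^2t$ and $t\operatorname{sech}^2t$ are independent on these points, so the proposition applies. Almost every nearby $y$ requires the weak features, and $\hat S_2\asymp1/\epsilon$. The nonlinear signal fixes the output weight, so the network cannot amplify those features. Hence the conditioning bound in Assumption 2.2(b) cannot simply be dropped.

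## 4 Conclusion

On difficult data with one dominant direction, deep tanh networks train themselves into the minimalist model. This proves its sharpness formula for such networks, including the dependence on depth and dataset size.

The results concern gradient flow, networks with biases, and $Q\to\infty$ at fixed width. In this regime the trained network is nearly affine on the training set. We do not cover unbounded activations, the exact constant for wider sigmoid networks, or the broad spectra of natural images, and we report no experiments.

## A Technical Details

### A.1 Reparameterization

The part of $U$ orthogonal to the $\tilde x_i$ never moves and does not affect $L$, so we delete it. Matrix norms are Frobenius norms. We write $\theta^\ell$ for the parameters of layer $\ell$, and $\vartheta$ for all parameters other than $U$.

Let $\langle a\rangle=\frac1N\sum_ia_i$ and $\|a\|_N^2=\langle\|a\|^2\rangle$. Since $\Sigma$ is bounded, $\|\langle a\hat x^\top\rangle\|\le C\|a\|_N$. Let $K_{ij}=\hat x_i\cdot\hat x_j/N$.

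At the input $x_i$, let $z_i^\ell$ be the preactivations, $\delta_i^\ell=\partial f/\partial z^\ell$, and $r_i=f(x_i)-y_i$. At the mean input $(\alpha,0)$, use $\bar z^\ell$, $\bar f$, $\delta^\ell$ and $J^\ell=\partial z^\ell/\partial z^1$. Abbreviate $\delta=\delta^1$.

Put $\bar r=\langle r\rangle$ and $\mu^\ell=-\langle r_i\delta_i^\ell\rangle$. Then $\dot b^1=\alpha\mu^1$, $\dot b^\ell=\mu^\ell$ for $\ell\ge2$, and $|\bar r|\le\|\dot\theta\|$. Define
$$\beta=\varepsilon U^\top\delta,\quad g=q-\Sigma\beta,\quad P=L_0-L,\quad \Lambda(t)=1+\|\theta(0)\|+\int_0^t\|\dot\theta\|,\quad\nu=\varepsilon\Lambda^D .$$
These satisfy $\|\theta\|\le\Lambda$, $\|\beta\|\le C\nu$ and $dP/d\Lambda=\|\dot\theta\|$. We use $R=(\varepsilon\gamma^{D-1})^{-1/D}$ throughout. For Theorem 3.1, $\gamma$ is any fixed positive number.

To measure nonlinearity across samples, let $\zeta$ be the matrix with rows $\zeta_i=U\hat x_i$, and set
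$$p_i=\|\zeta_i\|/\Lambda,\qquad k_i=\min(1,p_i/R),\qquad\omega=\|(1+p)k\|_N .$$
Note that $\|p\|_N\le C$ and $\|k\|_N\le C/R$.

### A.2 Auxiliary Lemmas

The output bias gives $\|\nabla\bar f\|\ge1$. So the flow $\dot\vartheta=-(\bar f-\bar y)\nabla\bar f$ from $\vartheta(0)$ has length at most the initial value of $|\bar f-\bar y|$. Call its limit $\vartheta^\sharp$.

**Lemma A.1.** For every $\epsilon_0>0$ there is $B$ such that, for large $Q$, with probability at least $1-\epsilon_0$,
$$\|\theta(0)\|\le B,\quad\|U(0)q\|\le B\sigma_0,\quad\max_\Pi\|\Pi\zeta(0)\|_\infty\le\log Q,\quad\|\delta(\vartheta^\sharp)\|\ge1/B .$$

*Proof.* The first two bounds follow from Markov's inequality and tightness of the fixed density. For the third, there are $O(N^2)$ centered Gaussian entries, each of variance at most $CN\sigma_0^2\le C$. Since $\varepsilon^2\operatorname{tr}\Sigma\le\kappa^2$, we have $N\le CQ$, and a union bound applies.

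The point $\vartheta^\sharp$ is reached by following the bounded analytic field $\nabla\bar f/\|\nabla\bar f\|^2$ for time $\bar y-\bar f$. Thus, for fixed $(\alpha,\bar y,b^1(0))$, the vector $\delta(\vartheta^\sharp)$ is analytic in the other initial parameters.

It is not identically zero: take positive weights and choose $b^D$ so that $\bar f=\bar y$. It is therefore nonzero almost surely. Joint continuity, and compactness of the range of $(\alpha,\bar y,b^1(0))$, give a uniform $B$. ∎

From now on, fix any sequence of initializations satisfying these bounds. Constants may depend on $B$, $\kappa$, $h$ and the architecture.

**Lemma A.2 (Approximate homogeneity).** While $\Lambda\le C_1R$, with constants depending on $C_1$,
$$P=n(\beta)-\bar r^2/2+O(\nu\omega),\tag{1}$$
$$\dot U=\varepsilon\delta g^\top+O\big(\varepsilon\Lambda^{D-1}(R^{-1}+\nu\omega)\big),\tag{2}$$
$$\theta^\ell\cdot\dot\theta^\ell=g\cdot\beta+O\big(\sqrt\Lambda\,\|\dot\theta\|+\nu\omega+\varepsilon/\Lambda\big)\quad\text{for every }\ell,\tag{3}$$
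$$S=\alpha^2\|\delta\|^2+O(\Lambda^{2D-3}).\tag{4}$$
Moreover, every hidden neuron with $|\bar z_j^\ell|>\sqrt\Lambda$ satisfies
$$|\bar z_j^\ell\mu_j^\ell|\le C\big((|\bar r|+\varepsilon)/\Lambda+\nu\omega\big).\tag{5}$$

*Proof.* Along the segment from the mean input to $x_i$, the vector $z^\ell$ changes by at most $C\varepsilon\Lambda^\ell p_i$. For hidden layers this is at most $Cp_i/R$, so $h'$ and $h''$ change by $O(k_i)$. Multiplying the layer Jacobians gives
$$\delta_i^\ell=\delta^\ell+O(\Lambda^{D-\ell}k_i),\qquad z_i^\ell-\bar z^\ell=\varepsilon J^\ell\zeta_i+O(\varepsilon\Lambda^\ell p_ik_i).\tag{6}$$
The first-order expansions of $h(z_i^\ell)$ and $h'(z_i^\ell)$ have the same remainder as that of $z_i^\ell$.

In particular, $f(x_i)=\bar f+\beta\cdot\hat x_i+O(\nu p_ik_i)$, which gives (1). Since $L$ is bounded, $\bar f=O(1)$ and $|r_i|\le C(1+\nu p_i)$. Hence
$$r_i\delta_i^1=(\bar f-\bar y+\beta\cdot\hat x_i-\tilde y_i)\,\delta+O\big(\Lambda^{D-1}(1+\nu p_i)k_i\big).\tag{7}$$
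Substituting into $\dot U=-\varepsilon\langle r_i\delta_i^1\hat x_i^\top\rangle$ gives (2).

For (5), drop the layer index and write $\mu_j=-\bar r\delta_j-\langle r_i(\delta_{ij}-\delta_j)\rangle$. Here $|\delta_j|\le C\Lambda^De^{-|\bar z_j|/C}$. There are two kinds of samples.

- If $|z_{ij}-\bar z_j|\le|\bar z_j|/2$, then $|\delta_{ij}-\delta_j|\le C\varepsilon\Lambda^{2D}p_ie^{-|\bar z_j|/C}$.
- Otherwise $k_i\ge c$ and $|\bar z_j|\le C\varepsilon\Lambda^\ell p_i$, so $|\bar z_j||\delta_{ij}-\delta_j|\le C\nu p_ik_i$.

For $|\bar z_j|>\sqrt\Lambda$, the exponential absorbs all powers of $\Lambda$ and $\bar z_j$. Cauchy–Schwarz now gives (5).

For (3), use the identity
$$\theta^\ell\cdot\dot\theta^\ell=-\langle r_i\,\delta_i^\ell\cdot(z_i^\ell-\bar z^\ell)\rangle+\bar z^\ell\cdot\mu^\ell .$$
By (6), the first term is $g\cdot\beta+O(\nu\omega)$. In the second, the output and the neurons with $|\bar z_j|\le\sqrt\Lambda$ contribute $O(\sqrt\Lambda\|\dot\theta\|)$. The other neurons are covered by (5).

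For (4), induction shows that the first and second parameter derivatives of $h(z_i^\ell)$ have operator norms $O(\Lambda^{\ell-1})$ and $O(\Lambda^{2\ell-2})$. So $\langle r_i\nabla^2f(x_i)\rangle$ has operator norm $O(\Lambda^{2D-3})$.

Next view the Jacobian of the outputs as a map into $(\mathbb R^N,\|\cdot\|_N)$. It sends a unit perturbation $\Delta\theta$ to the constant $\alpha\,\delta\cdot\Delta b^1$, up to $O(\Lambda^{D-2})$. Its squared norm is therefore $\alpha^2\|\delta\|^2+O(\Lambda^{2D-3})$, which proves (4). ∎

### A.3 Proof of Theorem 3.1

We may assume $L_{\rm stop}<L_0/2$. We work up to $T$ or the first failure of
$$\Lambda\le C_1R,\qquad\omega\le R^{-1/2},\tag{B}$$
and show that (B) cannot fail if $C_1$ is large. It holds initially by Lemma A.1. Let $I(t)=\int_0^t\varepsilon\Lambda^{D-1}$.

**Step 1: Positive progress.** On bounded sets, $\dot\vartheta=-(\bar f-\bar y)\nabla\bar f+O(\varepsilon)$ and $\dot U=O(\varepsilon)$. Thus $|\bar f-\bar y|\le C(e^{-t}+\varepsilon)$.

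Let $t_0=\log(1/\varepsilon)$. Compare with the unperturbed flow on a long fixed interval, and bound the length up to $t_0$ after that by the last estimate. This gives
$$\vartheta(t_0)=\vartheta^\sharp+o(1),\quad U(t_0)=U(0)+o(1),\quad\bar r(t_0)=O(\varepsilon),\quad\Lambda(t_0)\le C .$$
By (1) and $U(0)q\to0$, we get $P(t_0)=o(\varepsilon)$.

In a small fixed ball around $\theta(t_0)$ we have $\|\delta\|\ge c$. There (2) gives $\|\dot\theta\|\ge c\varepsilon$, and (1) gives $P\le C\varepsilon$. Since $\dot P=\|\dot\theta\|^2$, the flow leaves the ball at a time $t_1\le C/\varepsilon$, with
$$P(t_1)\ge c\varepsilon,\qquad\Lambda(t_1)+I(t_1)\le C .$$

**Step 2: Growth.** Let $m=P/\nu$, and consider $t\ge t_1$ with $\Lambda\le R$. By (1), $g\cdot\beta\ge P-C\nu(\omega+\nu)$. Sum (3) over the layers, and use $\theta\cdot\dot\theta\le\Lambda\|\dot\theta\|$ and $\varepsilon\le CP$. This yields
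$$\frac{dm}{d\log\Lambda}=\frac{\Lambda\|\dot\theta\|-DP}{\nu}\ge-C\Lambda^{-1/2}m-C(\omega+\nu).$$
Since $\omega\log R\to0$, integration gives, for $t_1\le t'\le t$,
$$m(t)\ge e^{-C/\sqrt{\Lambda(t')}}\,m(t')-C\nu(t)-o(1).\tag{8}$$
So there is a small fixed $\nu_0$ such that $c\le m\le C$ while $\nu\le\nu_0$.

In this range, (1) gives $\|\delta\|\ge c\Lambda^{D-1}$, and then (2) gives $\dot\Lambda\ge c\dot I$. Hence $\nu$ reaches $\nu_0$ at a finite time $t_2$, and $I\le C\Lambda$ until then.

**Step 3: Fitting.** After $t_2$ we have $P\ge c$. Thus $\|\beta\|\ge c$ and $\varepsilon\|\delta\|\ge c/\Lambda$. Also, (1) gives $\|g\|^2\ge c(L-\bar r^2/2)-o(1)$. Combine (2), $|\bar r|\le\|\dot\theta\|$ and $L\ge L_{\rm stop}>0$. For large $Q$ we obtain
$$\|\dot\theta\|\ge c\sqrt L/\Lambda.\tag{9}$$
Here $c$ does not depend on $C_1$ or $L_{\rm stop}$, which only affect how large $Q$ must be.

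It follows that $d\log\Lambda\le-C\,d\sqrt L$. So $\Lambda\le C_2R$, and we take $C_1=2C_2$. For $t\ge t_2$, (9) also gives
$$L(t)\le Ce^{-c(t-t_2)/R^2},\qquad\int_t^T\|\dot\theta\|\le CR\sqrt{L(t)}.\tag{10}$$
In particular $I\le C\Lambda$ throughout, with $C$ now depending on $L_{\rm stop}$.

**Step 4: Control of $\omega$.** Let $\zeta^{\rm lin}$ solve the following linear equation, driven by the actual $\delta(t)$:
$$\dot\zeta^{\rm lin}=-\varepsilon^2K\zeta^{\rm lin}\delta\delta^\top+\varepsilon K\tilde y\,\delta^\top,\qquad\zeta^{\rm lin}(0)=\zeta(0).$$
On the $\lambda$-eigenspace of $K$, its propagator is a contraction. The derivative of the propagator in $\lambda$ is bounded by $\int\varepsilon^2\|\delta\|^2\le CI/R\le C$.

For a differentiable $\varphi$ we have $\varphi(K)=\varphi(0)+\int\varphi'(\lambda)\Pi_{>\lambda}\,d\lambda$. Apply this to the entries of the propagator in Duhamel's formula. Assumption 2.2(c) and Lemma A.1 then give $\max_i\|\zeta_i^{\rm lin}\|\le M\Lambda$, with $1\le M\le Q^{o(1)}$.

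Let $Z=\|\zeta-\zeta^{\rm lin}\|_N$. Separating the samples with $\|\zeta_i-\zeta_i^{\rm lin}\|\le M\Lambda$ from the rest gives
$$\omega\le CM^2/R+3Z/\Lambda .$$
By (2), contractivity and $\nu/\Lambda\le C/R$,
$$\dot Z\le C\dot I(R^{-1}+\nu\omega)\le C\dot I(M^2+Z)/R .$$
Thus $Z\le M^2(e^{CI/R}-1)\le CM^2\Lambda/R$, and $\omega\le Q^{o(1)}/R$. So (B) cannot fail, and $T<\infty$ by (10).

**Step 5: Zero loss under (E).** Replace the second part of (B) by the stronger condition $\max_ip_i\le R^{1/5}$. Since $\tilde X$ has rank $N-1$, we have $\|\langle r\hat x\rangle\|\ge c\|r-\bar r\|_N$. By (6),
$$\|\dot U\|\ge\varepsilon\big(c\|\delta\|\,\|r-\bar r\|_N-C\Lambda^{D-1}R^{-4/5}\|r\|_N\big).$$
Together with $|\bar r|\le\|\dot\theta\|$, this gives (9) and (10) at every loss level.

By (7), $\dot\zeta=-\varepsilon^2K\zeta\delta\delta^\top+KF$, where $\max_i\|F_i\|\le C\dot I$. Duhamel's formula and (E) give $\max_i\|\zeta_i\|\le Q^{o(1)}(1+I)$. This is at most $Q^{o(1)}\Lambda$ up to time $t_2+R^2\log^2Q$.

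By (10), the length after that time is at most $CRe^{-c\log^2Q}$. Since $\|\hat x_i\|\le\kappa/\varepsilon$, each $\zeta_i$ then changes by $o(1)$. So the stronger condition never fails, and the flow converges to zero loss.

**Step 6: Sharpness.** We always have $\|\delta\|\le CR^{D-1}$. If $L\le L_0/2$, then (1) gives $\|\beta\|\ge c$, so $\|\delta\|\ge cR^{D-1}$. Now apply (4) and $\hat S_D\asymp R^{2D-2}$. ∎

### A.4 Proof of Lemma 2.5

In this proof write $u=u_*$, $g=u'$, $\Gamma=\|u\|^{D-1}$ and $w=u\cdot g$. Then $\Gamma'=(D-1)\|u\|^{D-3}w$, and
$$-L_*'=\Gamma\|g\|^2+\Gamma'w\ge\Gamma\|g\|^2 .$$
In particular $u$ is bounded. Also $u=sq+O(s^2)$, so $w>0$ for small $s$.

Let $A(s)=\int_0^s\Gamma$. In an eigencoordinate of $\Sigma$ with eigenvalue $\lambda$,
$$e^{\lambda A}u_\lambda=q_\lambda\int_0^se^{\lambda A},\qquad e^{\lambda A}g_\lambda=q_\lambda\Big(1-\int_0^s\Gamma'(s')\,\lambda\int_0^{s'}e^{\lambda A}\,ds'\Big).$$
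As long as $w$ has been positive, the last bracket decreases in $\lambda$. So the products $u_\lambda g_\lambda$ change sign at most once, from positive to negative. Hence $u^\top\Sigma g\le\lambda_0w$ for some $\lambda_0\in[0,C]$, and
$$w'=\|g\|^2-\Gamma u^\top\Sigma g-\Gamma'u^\top\Sigma u\ge\|g\|^2-Cw .$$
Therefore $w$ never vanishes, and $\|u\|$ increases. Since $\|g\|^2\ge cL_*$, we obtain, uniformly over the datasets,
$$u_*\cdot u_*'\ge c\min(s,1)e^{-Cs},\qquad L_*(s)\le Ce^{-cs}.\tag{11}$$
In particular $\|u\|^D\to\|\beta^\star\|=1$.

Finally, $(\|u\|^D)'\le D\Gamma\|g\|\le-C(\sqrt{L_*})'$. So $\Phi(L)$ is uniformly Lipschitz as a function of $\sqrt L$. ∎

### A.5 Proof of Theorem 3.3 and Corollary 3.4

We first show that the network becomes optimally efficient long before the loss moves appreciably below $L_0$.

**Lemma A.3 (No suboptimal growth direction).** Fix a small $\eta>0$. For large $Q$, at the time when $\Lambda=\sqrt D\,\eta R$,
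$$P\ge\|q\|\eta^D(1-C\eta^D),$$
where $C$ does not depend on $\eta$.

*Proof.* Since $c\le m\le C$, there is a time with $R^{1/4}\le\Lambda\le R^{1/2}$ at which $dm/d\log\Lambda\le C/\log R$. Work at this time, and put $\rho=\Lambda/\sqrt D$. By (8), it suffices to show that every subsequential limit $m_*>0$ of $P/(\|q\|\varepsilon\rho^D)$ equals $\gamma^{D-1}$.

*Stationarity.* We have $\Lambda\|\dot\theta\|\le(D+o(1))P$, so $\bar r=O(\nu/\Lambda)$. Equations (1) and (3) give $P=q\cdot\beta+o(\nu)$ and $\theta\cdot\dot\theta=(D+o(1))P$. Cauchy–Schwarz is therefore asymptotically tight:
$$\dot\theta=\frac P{\rho^2}\big(\theta+o(\rho)\big).\tag{12}$$

Pass to a subsequence along which
$$\frac{W^\ell}\rho\to A^\ell,\quad\frac{b^\ell}\rho\to a^\ell,\quad\frac{\delta^\ell}{\rho^{D-\ell}}\to\Delta^\ell,\quad\frac{J^\ell Uq}{\|q\|\rho^\ell}\to\tau^\ell,$$
and each $\bar z_j^\ell$ converges in $[-\infty,\infty]$. Then $\Delta^\ell\cdot\tau^\ell=m_*$ for all $\ell$. By (2) and (12), $m_*\tau^1=\Delta^1$, so $m_*=\|\Delta^1\|$. Since $\Delta^D=1$, it remains to show $\|\Delta^\ell\|=\gamma\|\Delta^{\ell+1}\|$ for each hidden layer.

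Fix such a layer. Write $A=A^{\ell+1}$, $a=a^{\ell+1}$ and $\phi=A^\top\Delta^{\ell+1}$. Let $\mathsf h,\mathsf h',\mathsf h''$ be the limits of $h,h',h''$ at $\bar z^\ell$, so that $\Delta^\ell=\mathsf h'\odot\phi$. We use the exact identities
$$\dot W^{\ell+1}=\mu^{\ell+1}h(\bar z^\ell)^\top-\big\langle r_i\,\delta_i^{\ell+1}\big(h(z_i^\ell)-h(\bar z^\ell)\big)^\top\big\rangle,$$
$$\mu^\ell=h'(\bar z^\ell)\odot (W^{\ell+1})^\top\mu^{\ell+1}-\big\langle r_i\big(h'(z_i^\ell)-h'(\bar z^\ell)\big)\odot (W^{\ell+1})^\top\delta_i^{\ell+1}\big\rangle .$$
Divide the first by $\|q\|\varepsilon\rho^{D-1}$ and the second by $\|q\|\varepsilon\rho^D$. Apply (6), (12) and $-\langle r\hat x\rangle=q+o(1)$. In the limit,
$$m_*(A-a\mathsf h^\top)=\Delta^{\ell+1}(\mathsf h'\odot\tau^\ell)^\top,\tag{13}$$
$$m_*\,\mathsf h'\odot A^\top a+\mathsf h''\odot\tau^\ell\odot\phi=0.\tag{14}$$

We claim that $a=-A\mathsf h$, that is, $\bar z^{\ell+1}/\rho\to0$. For the output this holds because $\bar f=O(1)$. Suppose a hidden coordinate had $|\bar z_j^{\ell+1}|\ge c\rho$. Then (5) and (12) give $a_j=0$. Also $\Delta_j^{\ell+1}=0$, so row $j$ of $A$ vanishes by (13). This is a contradiction.

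Taking the inner product of (13) with $A$ now gives $\|A\|^2+\|a\|^2=1$. The left side of (13) is $m_*A(\mathrm{Id}+\mathsf h\mathsf h^\top)$, so $A$ has rank one, with range spanned by $\Delta^{\ell+1}$. Hence $\tau^{\ell+1}=A(\mathsf h'\odot\tau^\ell)$ is a multiple of $\Delta^{\ell+1}$. This holds at every layer. Since $\Delta^\ell\cdot\tau^\ell>0$, we get $\tau^\ell=c_\ell\Delta^\ell$ with $c_\ell>0$.

*Case (i).* If $\bar z_j^\ell$ has a finite limit, then (14) gives
$$m_*\mathsf h_j(A^\top a)_j=-c_\ell\,\mathsf h_j\mathsf h_j''\,\phi_j^2\ge0 .$$
If the limit is infinite, then column $j$ of $A$ is $\mathsf h_ja$ by (13). In that case $\mathsf h_j(A^\top a)_j=\mathsf h_j^2\|a\|^2\ge0$.

However, $\sum_j\mathsf h_j(A^\top a)_j=-\|a\|^2$. So $a=0$ and every term vanishes. It follows that $\phi_j\ne0$ only if $\bar z_j^\ell\to0$. Thus $\Delta^\ell=\gamma\phi$, and $\|\phi\|=\|\Delta^{\ell+1}\|$.

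*Case (ii).* All quantities are scalars, and $m_*>0$ forces the limit of $\bar z^\ell$ to be finite. We have $A^2(1+\mathsf h^2)=1$ and $\mathsf h'\tau^\ell\phi=m_*$. So (14) becomes
$$\frac{\mathsf h''}{\mathsf h'}=\frac{\mathsf h\mathsf h'}{1+\mathsf h^2}.$$
The limit is therefore the critical point of $h'/\sqrt{1+h^2}$, and $|A|\mathsf h'=\gamma$. ∎

We now follow the trajectory from the time in Lemma A.3.

**Step 1: Rescaling.** Let
$$\hat U=\frac UR,\qquad\hat\delta=\varepsilon R\delta,\qquad v^2=\frac{\sum_{\ell\ge2}\|\theta^\ell\|^2}{(D-1)R^2},\qquad\Gamma=v^{D-1}.$$
Then $\beta=\hat U^\top\hat\delta$. By (4), the ratio in Theorem 3.3 is $\|\hat\delta\|^2+o(1)$.

Dots now denote derivatives in $t/R^2$. Up to errors that vanish as $Q\to\infty$,
$$\|\hat\delta\|\le\Gamma,\quad P\le n(\beta),\quad\dot{\hat U}=\hat\delta g^\top,\quad v\dot v=g\cdot\beta,\quad\dot P\ge\|\dot{\hat U}\|^2+(D-1)\dot v^2 .\tag{15}$$
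The middle three relations are (1)–(3), and the last is the energy identity. In case (i), the first follows from $h'\le\gamma$ and AM–GM.

In case (ii), $\delta=o(1)$ if some $|\bar z^\ell|>\sqrt R$. Otherwise $b^{\ell+1}=-W^{\ell+1}h(\bar z^\ell)+O(\sqrt R)$. Then $|W^{\ell+1}|h'(\bar z^\ell)\le\gamma\|\theta^{\ell+1}\|+O(\sqrt R)$, and AM–GM applies again.

Fix $s_1\ge1$, and then a small $\eta$. In Steps 2–4, constants may depend on $s_1$ but not on $\eta$.

The errors in (15) are uniform, except the one in $v\dot v$. That one is $O(R^{-1/2}(1+\dot P^{1/2}))$ and vanishes in $L^2$ on bounded intervals. Below, the length of the time interval and all denominators are controlled in terms of $\eta$ and $s_1$. The errors therefore contribute $o(1)$ after integration, and we omit them.

**Step 2: Distance from rank one.** Let $e$ be the top left singular vector of $\hat U$. Define
$$u=\hat U^\top e,\quad V=\hat U-eu^\top,\quad G=e\cdot\hat\delta,\quad\delta_\perp=\hat\delta-Ge,\quad\Xi=\Big|1-\frac G\Gamma\Big|+\frac{\|V\|^2}{v^2}.$$
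At the time in Lemma A.3, $\|\hat U\|^2+(D-1)v^2\le D\eta^2$. So every inequality in
$$P\le\hat\delta\cdot\hat Uq\le\Gamma\|\hat U\|\|q\|\le\|q\|\eta^D$$
is tight up to a factor $1-C\eta^D$. With a suitable sign of $e$, and since $D\ge2$, this gives
$$\Xi=O(\eta^2),\qquad v=\eta+O(\eta^2),\qquad u=\eta q/\|q\|+O(\eta^2).$$

Define a clock by $\dot s=\Gamma$, starting from $s_0=\eta/\|q\|$. We work while $s\le s_1$, $t\le T$, $\Xi\le\sqrt\eta$ and $v\ge\eta/2$. By (15), $v^2-\|\hat U\|^2$ stays $O(\eta^3)$. Hence $v=\|u\|(1+O(\sqrt\eta))$.

We have $\|\delta_\perp\|^2\le2\Gamma^2|1-G/\Gamma|$. Differentiating the eigenvector equation gives
$$\dot e=(\|u\|^2-VV^\top)^{-1}\big((g\cdot u)\delta_\perp+GVg\big).$$
Put $\pi_1=V^\top\delta_\perp$ and $\pi_2=V^\top\dot e$. Both are orthogonal to $u$, with $\|\pi_1\|\le C\Xi\Gamma v$ and $\|\pi_2\|\le C\Xi\Gamma$. Moreover,
$$\beta=Gu+\pi_1,\qquad\dot u=Gg+\pi_2,\qquad(\|V\|^2)^{\displaystyle\cdot}=2g\cdot\pi_1 .$$

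**Step 3: Comparison with the minimalist flow.** Step 2 gives $du/ds=q-\|u\|^{D-1}\Sigma u+O(\sqrt\eta)$. By Grönwall's inequality,
$$\|u-u_*(s)\|\le C\sqrt\eta\,s.\tag{16}$$
Thus $v\asymp s$. Since $\|u_*\|$ increases, the condition $v\ge\eta/2$ cannot fail.

Put $g^\circ=q-\Gamma\Sigma u$ and $P^\circ=n(\Gamma u)$. By (11) and (16),
$$g^\circ\cdot u\asymp v,\qquad P^\circ\asymp\Gamma v,\qquad g\cdot\beta\asymp\Gamma v .$$
Let $\iota=v+\sqrt\eta$. By (16) and $u_*=sq+O(s^2)$, the components of $q$, $g$ and $g^\circ$ orthogonal to $u$ are $O(\iota)$. Substituting $\beta=Gu+\pi_1$ therefore gives
$$g-g^\circ=O(\iota\Xi),\qquad\frac{n(\beta)}G-\frac{P^\circ}\Gamma=O(\iota\Xi v),\qquad\frac{g\cdot\beta}G-g^\circ\cdot u=O(\iota\Xi v).\tag{17}$$

**Step 4: A Lyapunov function.** Let $Y=\log(P^\circ/P)+C_3\|V\|^2/v^2$. Concavity of $n$ gives
$$P\le P^\circ-(\Gamma-G)\,g^\circ\cdot u+C\|V\|\|\delta_\perp\| .$$
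By Young's inequality, $\log(P^\circ/P)\ge c|1-G/\Gamma|-C\|V\|^2/v^2$. So $Y\ge c\,\Xi$ if $C_3$ is large. Initially $Y\le C\eta^2$, because $P^\circ\le\|q\|\eta^D$.

Let $\chi=\dot\Gamma/\Gamma=(D-1)g\cdot\beta/v^2$, which lies in $[0,C\Gamma/v]$. By (15),
$$\frac{\dot P}P\ge\frac{G^2\|g\|^2+\chi\,g\cdot\beta}{n(\beta)},\qquad\frac{\dot P^\circ}{P^\circ}=\frac{\Gamma g^\circ\cdot(Gg+\pi_2)+\chi\Gamma\,g^\circ\cdot u}{P^\circ}.$$
By (17) and $\pi_2\perp u$, the two right sides differ by $O(\iota\Xi\Gamma/v)$. Since $\dot v\ge0$ and $\pi_1\perp u$, the derivative of $\|V\|^2/v^2$ is also at most $C\iota\Xi\Gamma/v$. Hence
$$\frac{dY}{ds}\le C\Big(1+\frac{\sqrt\eta}s\Big)Y .$$
The coefficient has bounded integral over $[s_0,s_1]$. So $Y$, $\Xi$ and $|\log(P^\circ/P)|$ remain $O(\eta^2)$, and the condition $\Xi\le\sqrt\eta$ cannot fail. On this interval we conclude that
$$\|\hat\delta\|=\|u_*(s)\|^{D-1}+O(\sqrt\eta),\qquad L=L_*(s)+O(\sqrt\eta).$$

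**Step 5: Early and late times.** Before $s_0$, we have $\|\hat\delta\|\le C\eta$ and $P\le C\eta^D+o(1)$. So both $\|\hat\delta\|^2$ and $\Phi(L)$ are small.

After $s_1$, (11) makes the loss arbitrarily small if $s_1$ is large and then $\eta$ is small. By (10), $v$ and $\|\hat U\|$ then stay arbitrarily close to $1$. By (1), $\beta$ stays close to $\beta^\star$. The bounds $\|\beta\|/\|\hat U\|\le\|\hat\delta\|\le\Gamma$ show that $\|\hat\delta\|$ is close to $1$, as is $\Phi(L)$.

Let $Q\to\infty$, then $\eta\to0$, then $s_1\to\infty$, using the uniform continuity of $\Phi$. Since $\epsilon_0$ in Lemma A.1 was arbitrary, Theorem 3.3 follows.

For Corollary 3.4, at $t=\infty$ we have $\beta=\beta^\star+o(1)$ and $v,\|\hat U\|\to1$. So AM–GM and each of the inequalities
$$\|U^\top\delta^1\|\le\|U\|\|\delta^1\|,\qquad\|\delta^\ell\|\le\gamma\|(W^{\ell+1})^\top\delta^{\ell+1}\|\le\gamma\|W^{\ell+1}\|\|\delta^{\ell+1}\|$$
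are asymptotically tight. Taking $e^\ell=\delta^\ell/\|\delta^\ell\|$ gives the three limits. ∎

### A.6 Proof of Proposition 3.5

Put $\zeta=\epsilon U$. As a function of $(\vartheta,\zeta)$, the loss does not depend on $\epsilon$. In a fixed neighborhood of $(\vartheta^*,0)$, the two hypotheses give
$$\|\vartheta-\vartheta^*\|\le C\big(\sqrt L+\|y-y^*\|+\|\zeta\|\big),\qquad\|\partial_\zeta L\|\ge c\sqrt L .$$
Since $\dot\zeta=-\epsilon^2\partial_\zeta L$, we have $-\dot L\ge c\sqrt L\,\|\dot\zeta\|$. So $\zeta$ travels at most $C\sqrt{L(0)}$. If the initial distances are small, the first inequality then keeps the flow in the neighborhood.

There $\|\nabla L\|\ge c\epsilon\sqrt L$, so the flow converges to zero loss. The Hessian in $(\vartheta,U)$ is bounded on the neighborhood, uniformly over $\epsilon\le1$. ∎

### A.7 Verification of Example 2.4

In the first example, the left side of (E) is at most $\sqrt N\sup|\varphi|$. In the second, $\tilde X\tilde X^\top=\mathrm{Id}-\mathbf 1\mathbf 1^\top/N$, so it is at most $3\sup|\varphi|$. Condition (E) implies the projector bound in Assumption 2.2(c).

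In the third example, $\tilde X\tilde X^\top$ is a Wishart matrix on $\mathbf 1^\perp$. Parts (a) and (b) are the standard Gaussian bounds on norms and extreme singular values. Also, $Q$ has the law of $Nd/\chi^2_{d-N+2}$.

For (c), let $\Pi$ project onto the top $j$ eigenvectors. By rotation invariance, $\Pi\tilde y$ is the sum of two terms. One is $a\tilde y$ with $0\le a\le1$. The other has norm at most $\sqrt N$ and a uniformly random direction orthogonal to $\mathbf 1$ and $\tilde y$. A union bound over $j$ and the coordinates gives $\max_\Pi\|\Pi\tilde y\|_\infty=O(\sqrt{\log N})$ with probability tending to one. ∎
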